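# The Price of Objective Conflict: Near-Minimax Regret in Tabular Multi-Objective Reinforcement Learning with Adaptive Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Xiong and Zhang (2026) proposed measuring the difficulty of multi-objective reinforcement learning by two quantities: the number $K$ of latent basis policies that serve all preferences, and a $\chi^2$ conflict coefficient $\Gamma$ between them. Their regret bound assumes that the learner already plays mixtures of the unknown basis. We remove this assumption for tabular episodic problems with $S$ states, $A$ actions, horizon $H$ and $m$ objectives, where scalarized rewards lie in $[0,1]$ and preferences are chosen adaptively.

Let $D=\min\{K,m,S\}$. Given upper bounds on $K$ and $\Gamma$, our algorithm has regret $\widetilde O\big(\sqrt{\min\{D,H(1+\sqrt{\Gamma D})\}H^3SAT}+H^6S^2A\big)$ over $T$ episodes. We prove a lower bound of $\widetilde\Omega\big(\sqrt{\min\{D,\sqrt{\Gamma D}\}H^3SAT}\big)$ when $\Gamma\ge2$, $T$ is polynomially large, and $H$ and $D$ exceed polylogarithmic thresholds. In this range, the minimax regret with $K$ basis policies is $\widetilde\Theta(\sqrt{DH^3SAT})$. Conflict $\Gamma\le D$ multiplies the single-objective regret by $(\Gamma D)^{1/4}$, up to $\sqrt H$ and logarithms. The algorithm plans pessimistically and learns its exploration bonuses by testing old value estimates on later transitions.

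## 1 Introduction

If a few policies serve every preference over many objectives, does a learner pay for the objectives or only for the policies? In the online protocol of Wu, Braverman and Yang [1], a preference is announced before each episode and may depend on the past. Their regret bound exceeds the single-objective rate by a factor $\sqrt{\min\{m,S\}}$. The bound contains this factor even when one policy is optimal for every preference.

Zhang, Xiong and Zhang [2] argue that the difficulty should depend on how much the optimal policies disagree. They introduce a latent basis of $K$ policies and its conflict coefficient $\Gamma$. They prove regret $\widetilde O(H\sqrt{C_{\rm cov}(1+\Gamma)T\log|\mathcal F|})$, where $C_{\rm cov}$ is coverability [3] and $\mathcal F$ is a class of preference-conditioned value functions.

That result leaves our question open for three reasons. It assumes that every deployed policy is a mixture of the unknown basis policies and that all of them are used regularly. The cost of many objectives remains inside $\log|\mathcal F|$, however small $\Gamma$ is. Finally, the accompanying lower bound has $\Gamma=K-1$ and at least $K$ states, so it does not separate conflict from problem size.

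We answer the question for tabular problems with adaptive preferences and scalarized rewards in $[0,1]$. With $D=\min\{K,m,S\}$, there are three contributions.

- **An upper bound with no assumption on the deployed policies.** Given bounds on $K$ and $\Gamma$, the factor $\min\{m,S\}$ in the leading term can be replaced by $\min\{D,H(1+\sqrt{\Gamma D})\}$ (Theorem 1). For constant $K$ this is the single-objective rate, even with arbitrarily many objectives and an optimal policy that changes in every episode.
- **A lower bound** (Theorem 2). It holds for $\Gamma\ge2$, large $T$, and $H,D$ above polylogarithmic thresholds. It matches the bound in terms of $K$ up to logarithms, and the bound in terms of $(K,\Gamma)$ up to a further $\sqrt H$. For $\Gamma\le D$, the price of conflict is $(\Gamma D)^{1/4}$, which can be much larger than $\sqrt{1+\Gamma}$.
- **A method for learning bonuses.** The bonus at a state–action pair grows only when later data show that the pair was undervalued. A total-variance inequality that holds uniformly over rewards then gives the sharp horizon dependence in terms of $K$.

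Section 2 fixes the setting, and Section 3 gives the results and the algorithm. Sections 4 and 5 discuss related work and limitations. Appendix A proves both theorems.

## 2 Preliminaries

A multi-objective Markov decision process (MOMDP) has $S\ge2$ states, $A\ge2$ actions, horizon $H$ and a fixed initial state $s_1$. Let $\mathcal X$ be the set of triples $x=(h,s,a)$, and let $X=HSA$. Each triple has an unknown next-state distribution $P_x$ and a deterministic reward $\mathbf r(x)\in\mathbb R^m$, which is observed when $x$ is visited. As in [2], preferences lie in a set $\Omega\subseteq\mathbb R^m_+$ such that
$$r_w(x):=\langle w,\mathbf r(x)\rangle\in[0,1]\quad\text{for all }w\in\Omega,\ x\in\mathcal X.$$

Policies are Markov and may be randomized. We write $d^\pi(x)$ for the probability that $\pi$ visits $x$, and $d_h^\pi$ for its restriction to stage $h$. The value functions for $r_w$ are $V_w^\pi$ and $V_w^\star$. Their values at $s_1$ are $\mathcal J(\pi;w)$ and $\mathcal J^\star(w)$.

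For $V=(V_1,\dots,V_{H+1})$ with $V_{H+1}=0$, let $P_xV$ and $\mathrm{sd}_x(V)$ be the mean and standard deviation of $V_{h+1}$ under $P_x$. Put $\sigma_x(V)=1+\mathrm{sd}_x(V)$.

In episode $t$ the learner sees $w_t\in\Omega$, chooses a policy $\pi_t$, and observes one trajectory. Preferences are *adaptive*: $w_t$ may depend on the true MOMDP and on all earlier episodes. The regret is
$$\mathsf{Reg}(T)=\sum_{t=1}^T\big(\mathcal J^\star(w_t)-\mathcal J(\pi_t;w_t)\big).$$
We write $\bar m=\min\{m,S\}$ and $\iota=\log(4XT/\delta)$, where $\delta\in(0,1)$ is the failure probability. The letters $c$ and $C$ denote positive universal constants.

## 3 Our Approach

### 3.1 Examples and motivation

**Example 1 (One estimate can be badly wrong).** An action leads almost uniformly to one of $p$ outcomes, each rewarded by its own objective. After $n$ samples, its value under a fixed preference is known to within about $n^{-1/2}$. A preference aligned with the sampling noise produces an error of $\sqrt{p/n}$. The usual optimistic algorithm therefore multiplies every bonus by $\sqrt p$.

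**Example 2 (Most estimates cannot be wrong together).** Suppose $X\ge p$ such actions share the same outcomes. Divide each estimation error by its standard deviation. Simultaneously for all preferences, the squares of these normalized errors sum to $\widetilde O(X)$.

A preference thus has a limited error budget. Our algorithm finds out where this budget has been spent and places its bonuses there.

### 3.2 Regret in terms of basis size and conflict

**Assumption 1.** There are policies $\pi^1,\dots,\pi^K$, unknown to the learner, such that $\max_k\mathcal J(\pi^k;w)\ge\mathcal J^\star(w)-\varepsilon$ for every $w\in\Omega$.

By linearity, the convex-hull assumption of [2] implies Assumption 1 with $\varepsilon=0$. We call such a basis *exact*.

**Definition 1** ([2]). With $\bar d=K^{-1}\sum_kd^{\pi^k}$, the conflict coefficient of the basis is $\max_{h,k}\chi^2(d_h^{\pi^k}\,\|\,\bar d_h)$. It never exceeds $K-1$.

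**Theorem 1.** *Suppose Assumption 1 holds with at most $K$ policies and conflict at most $\Gamma$. Put*
$$D=\min\{K,m,S\},\qquad\kappa=\min\big\{D,\ H(1+\sqrt{\Gamma D})\big\}.$$
*Run Algorithm 1 with $\eta=\sqrt{H\kappa\iota^3/(SAT)}$. For any adaptive choice of preferences, with probability at least $1-\delta$,*
$$\mathsf{Reg}(T)\le C\iota^{5/2}\sqrt{\kappa H^3SAT}+CH^6S^2A\iota^2+6\varepsilon T.$$

**Theorem 2.** *Let $\lambda=\log(HSA)$ and $D=\min\{K,m,S\}$. Suppose $\Gamma\ge2$, $H\ge C\log S$, $D\ge C\lambda^3$ and $T\ge(HSA)^C$. For every learner, there are a MOMDP with an exact basis of at most $K$ policies and conflict at most $\Gamma$, and an adaptive choice of preferences, such that*
$$\mathbb E\,\mathsf{Reg}(T)\ge c\lambda^{-2}\sqrt{\min\{D,\sqrt{\Gamma D}\}\,H^3SAT}.$$
*This holds even if the learner knows $\mathbf r$, $\Omega$, $K$ and $\Gamma$.*

Taking $\Gamma=K$ places no restriction on conflict. Hence, in the range of Theorem 2, the minimax regret with an exact basis of $K$ policies is
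$$\widetilde\Theta\Big(\sqrt{\min\{K,m,S\}\,H^3SAT}\Big).$$
At the other end, $\Gamma=2$ still costs a factor $D^{1/4}$. So no learner achieves $\widetilde O(\mathrm{poly}(H)\sqrt{(1+\Gamma)SAT})$ in general. This is consistent with [2], whose bound has an additional assumption and additional factors.

**Remark (Scope of the lower bound).**

1. Adaptivity is necessary. If the preferences are fixed in advance, event (C2) of Appendix A holds for them with $\bar m=1$ by a union bound. Running the algorithm with $\bar m=\kappa=1$ then gives the single-objective rate for every $\Gamma$.
2. We use the normalization of [2]. The dependence on $m$ is not claimed under the stronger requirement that $w$ lie in the simplex and $\mathbf r\in[0,1]^m$.
3. To make the conflict small, the hard basis includes suboptimal policies, as the definition in [2] allows. The lower bound in terms of $K$ alone does not need them.

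### 3.3 Pessimistic planning with audited bonuses

Let $\beta=c_0\iota$ for a sufficiently large universal constant $c_0$, and set
$$n_0=10^5H^4S\beta,\qquad\mathcal U=\{u\in\mathbb R_+^{\mathcal X}:\ \|u\|_\infty^2\le\bar m,\ \|u\|_2^2\le X\}.$$
The two constraints in $\mathcal U$ correspond to Examples 1 and 2.

Let $n_t(x)$ count the visits to $x$ before episode $t$, and let $\hat P_{t,x}$ be the empirical next-state distribution. Define $\hat\sigma_{t,x}$ as $\sigma_x$, with $\hat P_{t,x}$ in place of $P_x$. A triple is *known* if $n_t(x)\ge n_0$. Products of vectors are coordinatewise.

**Algorithm 1.** Set $Y_1(x)=T$ for all $x$. In episode $t$, after seeing $w_t$, perform the following steps.

1. **Model.** For known $x$, set
$$\check r_t(x)=r_{w_t}(x),\qquad\check P_{t,x}(s')=\big(\hat P_{t,x}(s')-H\beta/n_t(x)\big)_+.$$
For unknown $x$, set $\check r_t(x)=H$ and $\check P_{t,x}=0$. In this model, missing probability ends the episode. Let $\mathcal Q_t$ be its occupancy polytope and $\hat V_t$ its optimal value function.

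2. **Bonuses.** On known triples, set
$$\omega_t(x)=5\hat\sigma_{t,x}(\hat V_t)\sqrt{\frac\beta{n_t(x)}},\qquad f_t(x)=\frac{n_0}{Hn_t(x)},\qquad b_t(x)=\min\Big\{\frac1H,\frac{\eta Y_t(x)}{n_t(x)}\Big\}.$$
Set all three to zero elsewhere.

3. **Plan.** Find a saddle point $(q_t,u_t)$ of the concave–convex problem
$$\max_{q\in\mathcal Q_t}\min_{u\in\mathcal U}\ \langle q,\check r_t+f_t+b_t-\omega_tu\rangle+\eta\sum_{x\text{ known}}\log\big(q(x)+H\eta\big).$$
Let $g_t=\eta/(q_t+H\eta)$ on known triples, and $g_t=0$ elsewhere. Let $V_t,Q_t$ be the optimal value functions for the kernel $\check P_t$ and the reward
$$\tilde r_t=\check r_t+f_t+b_t+g_t-\omega_tu_t.$$

4. **Act.** Play $\pi_t(a\mid h,s)\propto q_t(h,s,a)$. At states of zero $q_t$-mass, act greedily with respect to $Q_t$.

5. **Audit.** Consider each $i\le t$ and each $x$ that was known in episode $i$. Let $\bar V_{i,j}(x)$ be the average of $V_i$ over the first $j$ next states observed from $x$ in episodes $i,i+1,\dots$. Set
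$$\ell_{i,t+1}(x)=\max_j\bigg(\frac{\bar V_{i,j}(x)-\hat P_{i,x}V_i}{\omega_i(x)}+u_i(x)-\sqrt{\frac{n_i(x)}j}\bigg)_+,$$
where $j$ ranges over $H^2\beta\le j\le n_{t+1}(x)-n_i(x)$. Set $\ell_{i,t+1}(x)=0$ if this range is empty or $x$ was unknown in episode $i$. Finally, put
$$Y_{t+1}(x)=T+\sum_{i\le t}\ell_{i,t+1}(x)^2.$$

The saddle point exists by the minimax theorem, and we assume it is computed exactly. By first-order optimality, $q_t$ maximizes $\langle q,\tilde r_t\rangle$ over $\mathcal Q_t$. Thus $\pi_t$ uses only $Q_t$-greedy actions, its occupancy in the model is $q_t$, and $V_{t,1}(s_1)=\langle q_t,\tilde r_t\rangle$.

Pessimism prevents the deployed policy from exploiting estimation errors, so the remaining danger is an undervalued basis policy. The quantity $\ell_{i,t}(x)$ is a lower confidence bound on the undervaluation of $x$ in episode $i$. Once an error is confirmed, it raises the bonus. Until then, the logarithmic term charges the error to visits of $x$, and these visits eventually confirm it. Only errors at triples that basis policies visit contribute to this charge.

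The next lemma bounds the total weight of those triples. It differs from the usual law of total variance because the supremum is inside the sum.

**Lemma 3.** *For every policy $\pi$,*
$$\sum_xd^\pi(x)\sup_{w\in\Omega}\sigma_x(V_w^\pi)^2\le2H+H^2\log S\le3H^2\iota.$$

*Proof.* Let $x$ be at stage $h$. The difference $V^\pi_{w,h+1}(s')-P_xV^\pi_w$ is a sum, over $h<j\le H$, of differences in expected reward at stage $j$. For every $w$, the $j$th term is bounded in absolute value by the total variation distance between the laws of $s_j$ given $s_{h+1}=s'$ and given $x$. The Cauchy–Schwarz and Pinsker inequalities give
$$\sum_xd^\pi(x)\sup_w\mathrm{sd}_x(V^\pi_w)^2\le\frac H2\sum_{h<j\le H}I(s_j;s_{h+1}\mid s_h,a_h).$$
By the Markov property, each mutual information is at most $\mathrm{Ent}(s_j\mid s_h)-\mathrm{Ent}(s_j\mid s_{h+1})$, where Ent is Shannon entropy. For fixed $j$, these terms telescope to at most $\log S$. Now use $\sigma^2\le2+2\,\mathrm{sd}^2$. ∎

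## 4 Related Work

The closest results are [1, 2]. The bound in [1] is $\widetilde O(\sqrt{\bar mH^2SAT})$, for transitions that do not depend on the stage. Our transitions may depend on the stage, which already costs $\sqrt H$ for a single objective [4]. A lower bound is also stated in [1], with no restriction on $K$ or $\Gamma$.

Wang [5] observes that a lemma behind the lower bounds of [1] fails for simplex preferences. With a generative model, simplex preferences and coordinate rewards in $[0,1]$, that work shows that the dependence on $m$ is logarithmic. Finite reward families fixed in advance are treated in [6, 7]. Chen and Zhang [7] also evaluate on fresh samples, in order to reweight a finite list of rewards. Li and Tsuchiya [8] use temporal-difference errors to correct model mismatch when competing with one fixed policy. The bounds in [5–8] do not depend on a latent basis.

Several of our ingredients are standard:

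- the treatment of unknown triples follows R-max [9];
- the $(1+1/H)$-type recursion and the use of variances follow [10];
- log-barriers on occupancy measures appear in [11];
- pessimism is used in offline RL to require coverage of the comparator only [12];
- accumulating squared errors coordinatewise is the idea of AdaGrad [13].

Our lower bound uses the waiting state and tree of [4], the nearly uniform outcomes of [14], the phase structure familiar from switching bandits, and the moment-matching priors of [15, 16].

## 5 Conclusion

For tabular MOMDPs with adaptive preferences, a small latent basis removes the polynomial cost of many objectives from the regret. The learner needs only a bound on the size of the basis. In the range of Theorem 2, conflict $\Gamma\le D$ costs a factor $(\Gamma D)^{1/4}$, up to $\sqrt H$ and logarithms.

We have not closed this $\sqrt H$ gap or proved a matching lower bound for $\Gamma<2$. We also do not know whether the same rates are attainable without prior bounds on $K$ and $\Gamma$, or how far they extend to function approximation.

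## A Complete Proofs

### A.1 Proof of Theorem 1

**Notation.** Write $d_t=d^{\pi_t}$, and let $\mathrm{reg}_t$ be the regret of episode $t$. When $t$ and a known triple $x$ are fixed, we drop $w_t$ from value functions. We also write $n,P,\hat P,\check P,\mathrm{sd},\sigma,\hat\sigma$ without indices. Put
$$\theta=\sqrt{\beta S/n}\le\frac1{300H^2},\qquad\text{so that}\quad f_t(x)=10^5H^3\theta^2.$$

Let $\mathcal V=\{V:\|V\|_\infty\le5H\}$. Since $0\le\hat V_t\le2H$, we have $\omega_tu_t\le10H\theta\le1/H$. Hence $-1/H\le\tilde r_t-\check r_t\le3/H$, and
$$-1\le V_t-\hat V_t\le3.\tag{1}$$
In particular, $\hat V_t$, $V_t$ and $V^\star-V_t$ always belong to $\mathcal V$.

Let $\mathrm{gap}(x)=V^\star_h(s)-Q^\star(x)\ge0$. For a policy $\pi$ with suboptimality $\varepsilon_\pi$, the performance-difference identity gives
$$\sum_xd^\pi(x)\,\mathrm{gap}(x)=\varepsilon_\pi,\qquad\sum_xd^\pi(x)P_x(V^\star-V^\pi)\le H\varepsilon_\pi.\tag{2}$$
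The inequality holds because stage $h$ contributes the expected sum of the gaps after $h$.

**Proof structure.** Lemma 4 gives the concentration events. Lemma 5 compares the planned value with the deployed policy's value, and Lemma 6 compares it with the optimal value. Lemma 7 bounds the cumulative undervaluation at each triple.

**Lemma 4.** *With probability at least $1-\delta$, the following hold for every $t$. In (C1), (C2) and (C4), $x$ is any triple known in episode $t$.*

- **(C1)** $|\hat P(s')-P(s')|\le\sqrt{\beta P(s')/n}+\beta/(2n)$ *for all $s'$.*
- **(C2)** $|(\hat P-P)V_w^\star|\le\sigma(V^\star_w)\sqrt{\beta\bar m/n}$ *for all $w\in\Omega$.*
- **(C3)** $\sum_{x\text{ known}}n_t(x)\big((\hat P_{t,x}-P_x)V\big)^2/\sigma_x(V)^2\le\beta X$ *for all $V\in\mathcal V$.*
- **(C4)** $|\bar V_{t,j}(x)-PV_t|\le\sigma(V_t)\sqrt{\beta/j}$ *whenever $j\ge H^2\beta$ and the average is defined.*
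- **(C5)** $\sum_{i=t}^{t'-1}d_i(x)\le2(n_{t'}(x)-n_t(x))+\beta$ *for all $x$ and all $t\le t'\le T+1$.*

We first record some consequences of (C1). For $V\in\mathcal V$,
$$|(\hat P-P)V|\le\theta\,\mathrm{sd}(V)+5H\theta^2\le\theta\sigma(V),\tag{3}$$
$$|(\hat P-\check P)V|\le5H^2\theta^2,\qquad|(P-\check P)V|\le1/H,\tag{4}$$
$$\tfrac12\sigma(V)\le\hat\sigma(V)\le2\sigma(V),\qquad q_t\le2d_t.\tag{5}$$
For (3), center $V$ at $PV$ and apply Cauchy–Schwarz. Then (4) follows from the definition of $\check P$.

For (5), note that (C1) gives $\hat P\le2P+2\beta/n$ and $P\le2\hat P+2\beta/n$ entrywise. So each of the two variances is at most twice the other plus $200H^2\theta^2$, and $200H^2\theta^2\le1$. Also, (C1) gives $\hat P\le(1+\frac1{2H})P+H\beta/n$. Thus $\check P\le(1+\frac1{2H})P$ and $q_t\le e^{1/2}d_t$.

*Proof of Lemma 4.* Draw an independent i.i.d. sequence of next states for each triple in advance. The $n$th visit to the triple reads the $n$th entry.

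Event (C1) follows from Bernstein's inequality and a union bound. For a fixed $V\in\mathcal V$, a fixed sample size $n$ and $0\le z\le n/H^2$, Bernstein's inequality also gives
$$\Pr\big(|(\hat P-P)V|>10\sigma(V)\sqrt{z/n}\big)\le2e^{-z}.\tag{6}$$
When $V_t$ is computed, the unread entries are still i.i.d. given the past. So (6) and a union bound over $(t,x,j)$ give (C4).

If $m\ge S$, then (C2) follows from (3). Otherwise, the rewards $r_w$ lie in the unit cube and in a subspace of dimension at most $m$. They therefore have a sup-norm $1/(HT)$-net of size at most $(3HT)^m$. Apply (6) with $z=Cm\iota\le\beta S$ to the optimal values of the net points, for all triples and sample sizes. Moving to a net point changes the optimal value by at most $1/T$. This is absorbed because $\sigma\ge1$ and $n\le T$.

For (C3), fix $V\in\mathcal V$, a set of triples, and a sample size $n(x)\ge n_0$ for each of them. The variables
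$$Z_x=\min\big\{n(x)((\hat P_x-P_x)V)^2/\sigma_x(V)^2,\ \beta S\big\}$$
are independent. By (6) and the truncation, $\Pr(Z_x>100z)\le2e^{-z}$ for all $z\ge0$, so $\mathbb Ee^{Z_x/200}\le3$. Apply Chernoff's bound. Then take a union bound over at most $(T+1)^X$ choices of triples and sample sizes, and over a $1/T$-net of $\mathcal V$ of size at most $(10HT+1)^{HS}$. This gives $\sum_xZ_x\le CX\iota$, with $C$ independent of $c_0$. On (C1) the truncation is inactive, by (3). Passing from the net to $\mathcal V$ costs a constant factor and an additive $O(X)$.

For (C5), the process $\exp\sum_{i\ge t}(d_i(x)/2-\mathbf 1\{x\text{ is visited in episode }i\})$ is a supermartingale. Apply Markov's inequality and a union bound. ∎

From now on we assume (C1)–(C5). By (1) and (5),
$$\sigma(V_t)\sqrt{\beta/n}\le\omega_t(x)\le10\big(\sigma(V_t)+2\big)\sqrt{\beta/n}.\tag{7}$$
Define $U_t=\sum_xd_t(x)\,n_0/\max\{n_t(x),n_0\}$.

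**Lemma 5 (The deployed policy).** *For every $t$,*
$$V_{t,1}(s_1)-\mathcal J(\pi_t;w_t)\le\tfrac12\mathrm{reg}_t+\eta X+2\langle d_t,b_t\rangle+8HU_t.$$

*Proof.* Let $W_h(s)$ be the true probability that $\pi_t$, started from $(h,s)$, visits an unknown triple. Backward induction with (4) gives
$$V^\star\le\hat V_t+1,\qquad V_t\le V^{\pi_t}+4+HW.$$
In the first inequality, a known triple adds at most $1/H$, and an unknown triple has model value $H\ge Q^\star(x)$. In the second, a known triple adds at most $4/H$, and at an unknown triple $Q_t-Q^{\pi_t}\le H$.

Together with (1), these inequalities give $|\hat V_t-V^\star-2|\le3+HW$. By (5) and $W^2\le W$,
$$\sigma(V^\star)\le5\hat\sigma(\hat V_t)+H\sqrt{PW}.$$
Define $u^\circ(x)=|(\hat P-P)V^\star|/(\sigma(V^\star)\sqrt{\beta/n})$ on known triples, and $u^\circ(x)=0$ elsewhere. By (C2) and (C3), $u^\circ\in\mathcal U$. Moreover,
$$|(\hat P-P)V^\star|\le\omega_tu^\circ+H\theta\sqrt{PW}\le\omega_tu^\circ+PW+H^2\theta^2.$$
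For $E=V^\star-V^{\pi_t}$, which takes values in $[0,H]$, inequality (3) gives
$$|(\hat P-P)E|\le\theta\sqrt{H\,PE}+5H\theta^2\le\frac{PE}{4H}+6H^2\theta^2.$$

The simulation identity in the model reads
$$V_{t,1}(s_1)-\mathcal J(\pi_t;w_t)=\sum_xq_t(x)\big[\tilde r_t(x)-r_{w_t}(x)+(\check P_{t,x}-P_x)V^{\pi_t}\big].$$
At an unknown triple, the bracket is at most $H$. At a known triple, $\check PV^{\pi_t}\le\hat PV^{\pi_t}$, so the bracket is at most
$$2f_t+b_t+g_t+\omega_t(u^\circ-u_t)+PW+\frac{PE}{4H}.$$

We now sum against $q_t\le2d_t$. The saddle-point property gives $\langle q_t,\omega_t(u^\circ-u_t)\rangle\le0$, and $\langle q_t,g_t\rangle\le\eta X$ by the definition of $g_t$. By (2), the last term contributes at most $\mathrm{reg}_t/2$. The probability of visiting an unknown triple is at most $U_t$, so $PW$ contributes at most $2HU_t$. The unknown triples contribute at most $2HU_t$, and $2f_t$ contributes at most $4U_t/H$. ∎

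For known $x$, define
$$e_t(x)=(P-\hat P)V_t,\qquad v_t=\min\big\{(e_t/\omega_t+u_t)_+,\ 2\sqrt{\bar m}\big\},\qquad\psi_t=v_t^2\min\Big\{\frac1{Y_t},\frac{d_t}{n_t}\Big\}.$$
Set $v_t=\psi_t=0$ on unknown triples.

**Lemma 6 (The comparator).** *If $\pi$ is $\varepsilon$-optimal for $w_t$, then*
$$\mathcal J^\star(w_t)-V_{t,1}(s_1)\le3\varepsilon+\frac{1800\beta}\eta\sum_xd^\pi(x)\,\sigma_x(V^\pi_{w_t})^2\,\psi_t(x).$$

*Proof.* Put $\Delta=V^\star-V_t$ and $E=V^\star-V^\pi$. Fix a known triple, and let
$$R=\mathrm{sd}(\Delta)+\mathrm{sd}(E),\qquad\xi=30\sigma(V^\pi)v_t\sqrt{\beta/n}.$$
By (7), $\omega_t\le(30\sigma(V^\pi)+10R)\sqrt{\beta/n}$. We claim that
$$e_t+\omega_tu_t\le\xi+20\theta R+5H\theta^2.\tag{8}$$
If $v_t<2\sqrt{\bar m}$, the left side is at most $\omega_tv_t$, and (8) follows. Otherwise, apply (C2) to $V^\star$ and (3) to $\Delta$ to get
$$e_t\le\sigma(V^\pi)\sqrt{\beta\bar m/n}+\theta R+5H\theta^2.$$
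Adding $\omega_tu_t\le\omega_t\sqrt{\bar m}$ proves (8) in this case too.

Since $\mathrm{sd}(\Delta)^2\le5H\,P|\Delta|$ and $\mathrm{sd}(E)^2\le H\,PE$, we have
$$20\theta R\le\frac{P|\Delta|+PE}{2H}+1200H^2\theta^2.$$
The Bellman equations give
$$Q^\star(x)-Q_t(x)=P\Delta+e_t+\omega_tu_t+(\hat P-\check P)V_t-f_t-b_t-g_t.$$
Insert (8) and (4). The bonus $f_t$ absorbs all multiples of $\theta^2$. With $\phi=(\xi-b_t-g_t)_+$, we obtain
$$Q^\star(x)-Q_t(x)\le\Big(1+\frac1{2H}\Big)P\Delta_++\frac{PE}{2H}+\phi(x).$$
This also holds at unknown triples with $\phi=0$, because there $Q_t=H$.

The right side is nonnegative, and $\Delta_h(s)\le\mathrm{gap}(x)+Q^\star(x)-Q_t(x)$ for every action. We may therefore unroll the resulting inequality for $\Delta_+$ along $\pi$. Using (2) and $(1+\frac1{2H})^H\le2$ gives
$$\Delta_1(s_1)\le3\varepsilon+2\langle d^\pi,\phi\rangle.$$

It remains to bound $\phi$. We have $\xi\le90H\theta\le1/(2H)$. So if $\phi>0$, both $b_t$ and $g_t$ are below $1/(2H)$. This forces $b_t=\eta Y_t/n$ and $q_t>H\eta$, and hence $g_t\ge\eta/(2q_t)\ge\eta/(4d_t)$. Apply the inequality $(\xi-a)_+\le\xi^2/(4a)$ with $a=b_t$ and with $a=g_t$. The result is
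$$\phi\le\frac{900\beta}\eta\,\sigma(V^\pi)^2\psi_t.\qquad∎$$

**Lemma 7 (The audit).** *We have $\sum_xY_T(x)\le5XT$. For every $x$,*
$$\max_t\psi_t(x)\le\frac{4\bar m}T,\qquad\sum_{t=1}^T\psi_t(x)\le C\iota^2.$$

*Proof.* Let $x$ be known in episode $i<t$, and put $k=n_t(x)-n_i(x)$. By (C4) and (7),
$$\ell_{i,t}\le(e_i/\omega_i+u_i)_+,\qquad\ell_{i,t}\ge v_i-2\sqrt{n_i/k}\quad\text{if }k\ge H^2\beta.\tag{9}$$
By (C3) and (7), $\|e_i/\omega_i\|_2^2\le X$, where the norm is over known triples. Hence $\sum_x\ell_{i,t}(x)^2\le4X$, which proves the first claim. The second follows from $Y_t\ge T$.

For the third, fix $x$. The sequence $Y_t$ is nondecreasing and lies in $[T,5XT]$. Split $[T]$ into $O(\iota)$ intervals, on each of which $Y_t$ varies by a factor of at most two. Consider one interval, with last episode $\tau$. Call an episode $t$ in it *confirmed* if $t<\tau$ and $\ell_{t,\tau}\ge v_t/2$. Then
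$$\sum_{t\text{ confirmed}}\psi_t\le\frac2{Y_\tau}\sum_{t<\tau}4\ell_{t,\tau}^2\le8.$$

Now let $t$ be unconfirmed with $v_t>0$, and put $k=n_\tau-n_t$. If $k\ge H^2\beta$, then (9) gives $kv_t^2/n_t\le16$. If $k<H^2\beta$, the same bound follows from $v_t^2/n_t\le4S/n_0$. By (C5),
$$\Big(1+\sum_{i=t}^\tau d_i\Big)\frac{v_t^2}{n_t}\le(2k+\beta+2)\frac{v_t^2}{n_t}\le33.$$
Therefore
$$\sum_{t\text{ unconfirmed}}\psi_t\le33\sum_{t\le\tau}\frac{d_t}{1+\sum_{i=t}^\tau d_i}\le33\log(1+T).$$
Summing over the intervals finishes the proof. ∎

**Proof of Theorem 1.** By (C5), $1+\sum_{i\le t}d_i(x)\le3\max\{n_t(x),n_0\}$. It follows that $\sum_td_t(x)/\max\{n_t(x),n_0\}\le3\iota$. With Lemma 7, this gives
$$\sum_tU_t\le3Xn_0\iota,\qquad\sum_t\langle d_t,b_t\rangle\le15\eta XT\iota.$$

For each $t$, choose an $\varepsilon$-optimal basis policy $\pi^{k_t}$, and set $\alpha_t(x)=d^{\pi^{k_t}}(x)\,\sigma_x(V_{w_t}^{\pi^{k_t}})^2$. Add Lemmas 5 and 6, absorb $\mathrm{reg}_t/2$, and sum over $t$:
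$$\mathsf{Reg}(T)\le6\varepsilon T+C\eta XT\iota+CHXn_0\iota+\frac{C\beta}\eta\sum_t\langle\alpha_t,\psi_t\rangle.\tag{10}$$
For any $\mu\in\mathbb R_+^{\mathcal X}$, Lemma 7 gives
$$\sum_t\langle\alpha_t,\psi_t\rangle\le C\iota^2\Lambda(\mu),\qquad\Lambda(\mu):=\|\mu\|_1+\bar m\max_t\|(\alpha_t-\mu)_+\|_1.$$

We make four choices of $\mu$. The last two use $\sigma_x(V^\pi_w)^2\le3H^2$.

1. For $\mu=0$, Lemma 3 gives $\Lambda\le3H^2\iota\bar m$.
2. For $\mu(x)=\sum_kd^{\pi^k}(x)\sup_w\sigma_x(V_w^{\pi^k})^2$, Lemma 3 gives $\Lambda\le3H^2\iota K$.
3. Take $\mu=3H^2\max_kd^{\pi^k}$. Use $\max_kd^{\pi^k}\le\bar d+(\sum_k(d^{\pi^k}-\bar d)^2)^{1/2}$ and Cauchy–Schwarz at each stage. This gives $\Lambda\le3H^3(1+\sqrt{\Gamma K})$.
4. Take $\mu=3H^2(1+a)\bar d$ with $a>0$. Since $(d^{\pi^k}-(1+a)\bar d)_+\le(d^{\pi^k}-\bar d)^2/(4a\bar d)$, we get $\Lambda\le3H^3(1+a+\bar m\Gamma/(4a))$. The infimum over $a$ is $3H^3(1+\sqrt{\Gamma\bar m})$.

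Thus $\inf_\mu\Lambda(\mu)\le3H^2\iota\kappa$, and the last term of (10) is at most $C\iota^4H^2\kappa/\eta$. Substituting the values of $\eta$ and $n_0$ proves the theorem. ∎

### A.2 Proof of the regret lower bound

The notation introduced here is local to this subsection. The proof hides $M$ useful actions among $N\asymp HSA$ candidates. In each of $M$ phases, the preference makes one of them optimal, while being independent of everything the learner has seen.

We use the following result [16, Lemma 1]. For every even $L>0$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $L$ and for which $a_i=\int|t|\,d\nu_i$ satisfy $a_1-a_0=2\gamma$. Here $\gamma$ is the error of best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree $L$. By Bernstein's approximation theorem, $\gamma\ge c/L$.

**Parameters.** Let $p=\lfloor\bar m/4\rfloor$, and let $L$ be the least even integer with $L\ge\log_2(100p)$. With $N\asymp HSA$ the number of arms defined below, set
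$$M=\min\{\lfloor K/2\rfloor-1,\lfloor\gamma^2p\rfloor\},\qquad\rho=\min\{1,\sqrt{\Gamma/(8M)}\},\qquad T'=\lfloor T/M\rfloor,$$
$$n=\lceil100\rho T'/N\rceil,\qquad\zeta=\frac1{100\sqrt n},\qquad\tau=\zeta(a_0+\gamma),\qquad B=\lfloor H/2\rfloor.$$
For large enough $C$, the hypotheses of Theorem 2 ensure that
$$M\ge cD/\lambda^2\ge1,\quad N\ge1000M,\quad Ne^{-p\gamma^2/8}\le0.01,\quad\rho T'\ge N,\quad MH\zeta\le1.\tag{11}$$

**Hard MOMDP instances.** The states are $s_1$, a waiting state, a bypass state, a complete binary tree, and $2p$ absorbing states $(j,\pm)$ for $j\in[p]$. The number of leaves is the largest power of two not exceeding $S/8$.

Each absorbing state has its own objective, which pays 1 in that state during each of the last $B$ stages. One further *base* objective pays all the other rewards below. We take $\Omega=[0,1]^{2p}\times\{1\}$, so the base objective always has weight one. Unused states and zero objectives are added to reach the sizes $S$ and $m$. The dynamics are as follows.

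- At $s_1$, one *free* action earns 1. It leads to the waiting state with probability $\rho$, and to the bypass otherwise. The other actions are *paid*: they earn 0 and lead to the waiting state.
- In the waiting state the learner may stay or move to the root of the tree. It is moved to the root at stage $\lfloor H/4\rfloor$ at the latest. It then descends deterministically to a leaf of its choice, arriving by stage $H/2$.
- One fixed reachable triple at a leaf is called *safe*. The safe triple and the bypass both earn $B\tau/2$ and lead to a uniform absorbing state.
- The other $N\asymp HSA$ reachable triples at leaves are *arms*. Arm $y$ has a parameter $z_y\in[-\zeta,\zeta]^p$ and leads to $(j,\pm)$ with probability $(1\pm z_{y,j})/(2p)$.

For $w\in\Omega$, let $v_j=w_{j,+}-w_{j,-}$. The advantage of arm $y$ over the safe triple is
$$\frac B2\Big(\frac{\langle z_y,v\rangle}p-\tau\Big).\tag{12}$$
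This is at most $1/2$, so a paid action loses at least $1/2$. We identify each $v\in\{\pm1\}^p$ with the corresponding preference.

Draw *needles* $y_1,\dots,y_M$ independently and uniformly from the arms. Draw the entries of $z_y/\zeta$ independently, from $\nu_1$ if $y$ is a needle and from $\nu_0$ otherwise. Let $\mathcal G$ be the event that every non-needle has $\|z_y\|_1\le p\tau$ and every needle has $\|z_y\|_1\ge p\zeta(a_1-\gamma/4)$. By Hoeffding's inequality and (11), $\Pr(\mathcal G)\ge0.99$.

**Lemma 8.** *On $\mathcal G$, the instance has an exact basis of $2M+2\le K$ policies with conflict at most $\Gamma$.*

*Proof.* Let $y_0$ be the safe triple. For $0\le k\le M$, let $\pi^k$ take the free action and then head for $y_k$. By (12), no non-needle beats $y_0$ for any $w\in\Omega$. So one of these policies is always optimal.

Next, consider taking a fixed paid action and then heading for $y_k$, with $k$ uniform on $\{0,\dots,M\}$. Add to the basis $M+1$ Markov policies with this occupancy. All the basis policies can be made distinct by changing their actions at unreachable states.

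At a stage $h\ge2$, let $o$ be the occupancy conditional on taking the bypass. Let $o_k$ be the occupancy conditional on taking the route to $y_k$, and let $\bar o$ be the average of the $o_k$. Then
$$d_h^{\pi^k}=(1-\rho)o+\rho o_k,\qquad\bar d_h\ge\tfrac12(1-\rho)o+\tfrac12\bar o.$$
By Cauchy–Schwarz and $o_k\le(M+1)\bar o$,
$$1+\chi^2(d_h^{\pi^k}\,\|\,\bar d_h)\le2+2\rho^2(M+1).$$
The added policies have divergence at most 1, as do all the basis policies at stage 1. So the conflict is at most $1+4\rho^2M\le\Gamma$. ∎

**Limiting the paid actions.** Modify the learner so that it plays $\pi^0$ forever once it has used $\lfloor\rho T'\rfloor$ paid actions. Fix an instance and a preference rule, and let $a$ be the probability that this switch occurs.

The original learner has expected regret at least $a\rho T/(4M)$. The modification adds at most $a\rho TH\zeta/4$. By (11), it at most doubles the expected regret. We may therefore assume that the learner uses at most $\rho T'$ paid actions in total.

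**Preference sequences.** There are $M$ phases of $T'$ episodes. Any remaining episodes repeat the last preference.

At the start of phase $k$, write $z_{y_k,j}=\epsilon_j|z_{y_k,j}|$, where a priori the signs $\epsilon_j$ are uniform and independent of the magnitudes. Let $\mu_j$ be the posterior mean of $\epsilon_j$, computed from the prior $\nu_1$ and the samples of arm $y_k$ observed so far. Independently for each $j$ with $\epsilon_j\mu_j>0$, flip $\epsilon_j$ with probability $|\mu_j|/(1+|\mu_j|)$. The resulting sign vector $v^k$ is the preference throughout phase $k$.

Suppose $y_k$ differs from all the other needles. Condition on the needles, the parameters of the other arms, and the history before phase $k$. This history depends on $z_{y_k}$ only through the samples of $y_k$. So the signs are conditionally independent, with means $\mu_j$. It follows that, under this conditioning,
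$$v^k\text{ is uniform on }\{\pm1\}^p,\quad\text{and coordinate }j\text{ is flipped with probability }|\mu_j|/2.\tag{13}$$

Let $\mathcal E_k$ be the event that $y_k$ differs from the other needles and is pulled at most $Mn$ times before phase $k$. Let $\mathcal F_k$ be the event that $y_k$ is pulled at most $n$ times during phase $k$. Below we use the fact that two $\{\pm1\}$-valued laws with means in $[-\zeta,\zeta]$ have KL divergence at most $8\zeta^2$.

**Lemma 9.** $\Pr(\mathcal E_k\cap\mathcal F_k)\ge0.93$.

*Proof.* Consider a null experiment in which $y_k$ is drawn but ignored. Only the $y_i$ with $i\ne k$ are needles, and $v^k$ is drawn uniformly and independently.

In this experiment, $y_k$ is independent of the interaction through phase $k$. The expected total number of arm pulls is at most $M\rho T'$ before the phase, and at most $2\rho T'$ during it. By Markov's inequality, $\mathcal E_k\cap\mathcal F_k$ has null probability at least $1-M/N-0.01-0.02\ge0.96$.

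We couple the two experiments on the event that $y_k$ differs from the other needles. They share the needles, the other arms' parameters and samples, the learner's randomness, and the coins used in earlier phases.

First we compare the first $Mn$ samples of $y_k$ under the two priors. The indices $j$ of these samples are uniform under both, so we condition on them. Suppose index $j$ occurs $n_j$ times. Given $z_{y_k,j}=z$, the observed signs $\xi_1,\dots,\xi_{n_j}$ have density $\prod_i(1+z\xi_i)$ with respect to the uniform law.

The monomials in the $\xi_i$ are orthonormal, and the first $L$ moments of the two priors agree. So the total variation distance between the two mixtures is at most
$$\Big(\sum_{r>L}\binom{n_j}r\zeta^{2r}\Big)^{1/2}.$$
We have $\mathbb E\binom{n_j}r\le(Mn/p)^r$ and $Mn\zeta^2/p\le1/4$. Hence the expectation of this bound is at most $2^{-L}$. Summing over $j$, the samples can be coupled with failure probability at most $p2^{-L}\le0.01$.

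If this coupling succeeds and $\mathcal E_k$ holds in the null experiment, the histories agree until phase $k$. By (13), we can then use the same $v^k$ in both experiments. Given all of this, the next $n$ samples of $y_k$ are, in each experiment, a mixture of i.i.d. laws with parameters in $[-\zeta,\zeta]^p$. By convexity and Pinsker's inequality, they can be coupled with failure probability at most $\sqrt{4n\zeta^2}=0.02$.

If they agree, then $\mathcal F_k$ holds in both experiments or in neither, because the decision to make an $(n+1)$st pull precedes its outcome. Subtracting the two failure probabilities proves the lemma. ∎

Let $\mathcal H_k$ be the event that the following three conditions hold: $\mathcal G$ occurs; arm $y_k$ has advantage at least $G:=B\zeta\gamma/8$ under $v^k$; and no other arm has positive advantage under $v^k$.

**Lemma 10.** $\Pr(\mathcal H_k\cap\mathcal F_k)\ge0.8$.

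*Proof.* Condition on needles for which $y_k$ is not repeated. Then
$$\mathbb E[\mathbf 1_{\mathcal E_k}|\mu_j|]=\mathbb E[\epsilon_j\,\mathrm{sign}(\mu_j)\mathbf 1_{\mathcal E_k}].$$
The factor $\mathrm{sign}(\mu_j)\mathbf 1_{\mathcal E_k}$ is a function of the first $Mn$ samples of $y_k$ and of randomness independent of that arm. So the expectation is at most the total variation distance between the laws of these samples given $\epsilon_j=1$ and given $\epsilon_j=-1$.

By convexity, the KL divergence between these laws is at most $8Mn\zeta^2/p$. Their distance is therefore at most $0.02\sqrt{M/p}\le0.02\gamma$. By (13) and Markov's inequality, the probability that $\mathcal E_k$ holds and more than $\gamma p/4$ coordinates are flipped is at most $0.04$. When at most $\gamma p/4$ are flipped and $\mathcal G$ holds,
$$\langle z_{y_k},v^k\rangle/p\ge\zeta(a_1-\gamma/4-\gamma/2)=\tau+\zeta\gamma/4.$$
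By (12), the advantage of $y_k$ is then at least $G$.

On $\mathcal G$, no non-needle has positive advantage. By (13) and Hoeffding's inequality, some other needle has positive advantage with probability at most $Me^{-p\gamma^2/2}\le0.01$. Lemma 9 now gives the lower bound $0.93-0.04-0.01-0.01\ge0.8$. ∎

**Proof of Theorem 2.** On $\mathcal H_k$, the regret of an episode $t$ in phase $k$ is nonnegative and at least $G(\rho-d^{\pi_t}(y_k))$. Sum this bound until the phase ends or $y_k$ has been pulled $n+1$ times in it, whichever happens first.

The event $\mathcal H_k$ is determined by the instance and $v^k$. So the expectation of $\mathbf 1_{\mathcal H_k}$ times the stopped sum of $d^{\pi_t}(y_k)$ is at most $n+1$. On $\mathcal F_k$, the sum runs over all $T'$ episodes of the phase. By Lemma 10 and (11),
$$\mathbb E\big[\mathbf 1_{\mathcal G}\cdot(\text{regret in phase }k)\big]\ge G(0.8\rho T'-n-1)\ge\tfrac12G\rho T'.$$
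Summing over the phases and using $\zeta\ge c\sqrt{MN/(\rho T)}$ gives
$$\mathbb E[\mathbf 1_{\mathcal G}\,\mathsf{Reg}(T)]\ge c\gamma H\sqrt{\rho MNT}.$$

Finally, $\gamma\ge c/\lambda$, $N\ge cHSA$ and $\rho M\ge c\lambda^{-2}\min\{D,\sqrt{\Gamma D}\}$. Hence some realization in $\mathcal G$, together with its preference rule, forces the claimed expected regret. By Lemma 8, this instance has the required basis. The rewards and the set $\Omega$ are the same for all realizations. ∎
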